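# Reversible Gender Gaps in Marriage Markets with Selective Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the symmetric marriage market of Kuvalekar (2026), gender gaps in skill investment come in mirror-image pairs. I ask whether forward-looking agents can move from one member of a pair to the other with no change in fundamentals. If everyone accepts everyone and payoffs are sufficiently submodular, they cannot. If low-skilled singles reject one another, they can. Specifically, suppose that all men and an interior share of women invest, that men's incentive to invest is strict, and that high-skilled agents care little about their partner's skill. Let $\rho\le1$ be the ratio of the discount rate to the meeting rate, and $\kappa$ a low-skilled single's cost of waiting for one more meeting. An equilibrium path leads to the mirror image when $\rho\log(2+\kappa)$ is small, and no path leaves the steady state when it is large. The two thresholds depend only on how interior the share is and how strict the incentive is.

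## 1. Introduction

In most Western countries, men once acquired more education than women, and women now acquire more than men (Van Bavel, Schwartz and Esteve, 2018). Does such a reversal require a difference between the genders, or a change in the economy? Or can an established gender gap turn around simply because people expect it to?

Kuvalekar (2026) provides a natural setting for this question. Men and women are identical, choose between two skills, and then search for spouses. When the skill premium is high, there can be a steady state with *full investment from one side* (FIOS), in which all men and only some women invest. Its mirror image is also a steady state. Both pass the fragility test of Onuchic and Ray (2023), which suggests that a society stays with whichever one it has inherited.

That test considers one round of best responses. But the model also has a clock: singles marry and leave, and their successors invest with a view to the partners they will meet later. I study the equilibrium paths of this process and obtain three main results.

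First, suppose that frictions are so large that everyone accepts everyone, and that payoffs satisfy Kuvalekar's condition for fragility of the symmetric steady state. Then a gender gap is permanent: the only equilibrium path that starts there stays there (Proposition 1).

Second, this conclusion fails when low-skilled singles hold out for high-skilled partners. Consider a FIOS steady state of this kind with an interior female cutoff and a strict male incentive, in which high-skilled agents gain little from a skilled spouse. If discounting between meetings is small enough, there is a perfect-foresight path from that steady state to its mirror image (Proposition 2). This is the main contribution.

Third, these selective gaps become permanent again when waiting is costly enough (Proposition 3). The cost required is exponential in the ratio of the meeting rate to the discount rate. In Kuvalekar's household example with fast meetings, a rising high-skill wage therefore passes through a range in which the gap is reversible before reaching one in which it is locked in.

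The results turn on a comparison between how far an entrant looks ahead and how long the pool of singles takes to turn over. When everyone accepts everyone, both are governed by the time to the next meeting, and discounting makes the first shorter. A selective low-skilled woman, however, looks ahead to her first meeting with a skilled man. If skilled men are becoming scarce, she expects to wait longer than the women who are leaving the pool now. Her horizon can then exceed the pool's turnover time, and expectations can carry the market across.

Section 2 reviews earlier work and Section 3 describes the model. Section 4 contains the main results. Section 5 shows that reversal also occurs under a different entry rule, and Section 6 concludes. All proofs are in the Appendix.

## 2. Related Literature

The economy and its steady states are due to Kuvalekar (2026). Hadfield (1999), Francois (1998), and Atakan, Richter and Tsur (2026) also derive gender differences from symmetric primitives. The question here is whether one such outcome can be reached from another. Existing explanations of the observed reversal typically rely on differences between the genders (Chiappori, Iyigun and Weiss, 2009; Bossavie and Kanninen, 2019; Zhang, 2021).

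The contest between history and expectations goes back to Krugman (1991) and Matsuyama (1991). Kim and Loury (2018) apply it to statistical discrimination, and Burdett and Coles (1998) study non-stationary equilibria of a matching market.

The closest work concerns the perfect-foresight dynamics of Matsui and Matsuyama (1995), in which agents are replaced at an exogenous rate. Hofbauer and Sorger (1999, 2002) show that these dynamics cannot leave the unique global maximizer of a potential. Proposition 1 adapts their argument to heterogeneous costs and two tied optima, and I claim no novelty for its method. Takahashi (2008) shows that the time symmetry of these dynamics restricts movement between equilibria when incentives are linear. Oyama, Takahashi and Hofbauer (2008) develop monotone methods and give a three-player game with more than one globally accessible equilibrium.

I borrow from these papers the use of an energy function and of monotone paths. The new element is that acceptance decisions determine both horizons and replacement rates. This adds a term of definite sign to the energy balance, which allows transitions in both directions between the two mirror-image steady states of a two-sided market. To my knowledge, neither this mechanism nor the resulting boundary between reversible and permanent gaps has been noted before.

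## 3. Model

There is a unit mass of single men and a unit mass of single women. Within each gender, types $\theta$ are uniform on $[0,1]$. At birth, an agent either pays $\theta+c$ to acquire skill $H$ or keeps skill $L$ at no cost. An agent with skill $s$ who marries a partner with skill $s'$ receives $\phi_{ss'}$, where
$$\phi_{HH}\ge\phi_{HL}\ge\phi_{LH}\ge\phi_{LL}>0.$$
Utility is non-transferable, and singles receive nothing.

**Timing.** Singles meet at random at rate $\lambda$ and discount at rate $r>0$. Two agents who accept each other leave the market. Each is replaced by a newborn of the same gender and type, who makes a fresh investment decision. I choose the unit of time so that meetings occur at rate one, and write $\rho=r/\lambda$ and $\beta=1/(1+\rho)$.

**Notation.** Define
$$\delta=\phi_{HH}-\phi_{HL},\qquad \eta=\phi_{LH}-\phi_{LL},\qquad \kappa=(1-\beta)\phi_{LH},\qquad q=\beta(\phi_{HH}-\phi_{LH})-c.$$
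Thus $\delta$ and $\eta$ are the gains from a skilled spouse to a high- and a low-skilled agent. The number $\kappa$ is what a low-skilled agent loses when marriage to a skilled partner is postponed by one meeting. The number $q$ is the investment cutoff against a pool that is entirely skilled.

I maintain Kuvalekar's condition $\delta<\rho\phi_{HL}$. It says that $\beta\phi_{HH}<\phi_{HL}$, so high-skilled agents accept everyone, whatever they expect. Everyone accepts a high-skilled partner. Only meetings between two low-skilled agents can fail.

### 3.1 Discussion of the model

The only change from Kuvalekar (2026) is that strategies may depend on time. As is usual with perfect-foresight dynamics, the pool at date zero is inherited, and all decisions from then on are optimal given a correct forecast. A reversal thus begins with a change in expectations that earlier cohorts did not foresee. The replacement rule matters outside a steady state, and I return to it in Section 5.

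### 3.2 Equilibrium

Let $x(t)$ and $y(t)$ be the skilled shares among single men and single women. Let $\alpha(t)$ be the probability that a meeting of two low-skilled agents ends in marriage. For a gender that faces the skilled share $p(t)$, the values of search are bounded solutions of
$$
\begin{aligned}
\dot V_H&=(1+\rho)V_H-\phi_{HL}-\delta p,\\
\dot V_L&=\rho V_L-p(\phi_{LH}-V_L)-(1-p)\alpha(\phi_{LL}-V_L).
\end{aligned}\tag{1}
$$
Low-skilled agents accept low-skilled partners if $V_L<\phi_{LL}$, reject them if $V_L>\phi_{LL}$, and may mix otherwise. The probability $\alpha$ is the product of the two genders' acceptance probabilities.

Newborns invest up to the cutoff $V_H-V_L-c$, truncated to $[0,1]$. Call this cutoff $a(t)$ for men and $b(t)$ for women. The fraction $h(t,\theta)$ of type-$\theta$ single men who are skilled obeys
$$\partial_t h=(1-h)\big[y+(1-y)\alpha\big]\mathbf 1_{\{\theta\le a\}}-h\,\mathbf 1_{\{\theta>a\}},\qquad x=\int_0^1h\,d\theta .\tag{2}$$
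The equation for women is analogous. An **equilibrium path** is a solution of these conditions for $t\ge0$ from given initial pools.

A FIOS steady state has $x=1>y$. A steady state with *no investment from one side* (NIOS) has $x>0=y$.

**Definition 1.** A steady state $(x_0,y_0)$ with $x_0\ne y_0$ is *permanent* if the skilled shares are constant on every equilibrium path that starts there. It is *reversible* if they converge to $(y_0,x_0)$ on some equilibrium path that starts there.

## 4. Analysis

### All-match markets

If $\eta<\rho\phi_{LL}$, then $\beta\phi_{LH}<\phi_{LL}$, and every meeting ends in marriage on every path. In this regime, Kuvalekar's condition for an interior symmetric steady state to be fragile is $\beta(\eta-\delta)>1$.

**Proposition 1 (Permanence without selectivity).** *Suppose that $\eta<\rho\phi_{LL}$ and $\beta(\eta-\delta)>1$. Then every FIOS or NIOS steady state is permanent.*

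This strengthens the fragility argument. No coordinated change in expectations, however large, can move the economy. The proposition covers every $\rho>0$ at which its hypotheses hold, so patience alone does not produce reversals.

### Selective markets

Now suppose that low-skilled agents never marry each other. By (1), the untruncated cutoff against a constant skilled share $p$ is
$$B(p)=q+(1-p)\Big(\frac{\kappa}{\rho+p}-\beta\delta\Big).$$
This is $G(p)-c$ in Kuvalekar's notation.

**Definition 2.** The profile $(1,q)$ is a *selective FIOS steady state* if
$$0<q<1,\qquad B(q)\ge1,\qquad q\eta>\rho\phi_{LL},\qquad \kappa\ge3\delta .$$

The first two conditions make the female cutoff interior and make every man willing to invest. The third says that a low-skilled man would reject a low-skilled woman. The fourth is an additional restriction of mine. It strengthens $\delta<\rho\phi_{HL}$, so that high-skilled agents are well short of being selective. All four hold in Kuvalekar's Example 1(ii). Note that $B(q)\ge1$ implies $\kappa>q$.

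**Proposition 2 (Reversal).** *For every $\varepsilon\in(0,\frac12)$ there are $k>0$ and $T<\infty$ with the following property. Every selective FIOS steady state satisfying*
$$\varepsilon\le q\le1-\varepsilon,\qquad B(q)\ge1+\varepsilon,\qquad \rho\log(2+\kappa)\le k$$
*is reversible. On the reversing path, $x$ and $a$ are non-increasing, $y$ and $b$ are non-decreasing, and everyone eventually marries. Every woman born after date $T$ invests.*

These steady states are not fragile. Since $B(q)>1$, men continue to invest fully after a small perturbation of women's investment. The slack $B(q)-1$ can even be arbitrarily large, provided that $\rho$ is correspondingly small. Staying put remains an equilibrium, so expectations decide which gender invests in the long run.

To see the idea of the proof, let $\hat x(t)$ be the constant share of skilled men that would give a woman born at $t$ her actual incentive to invest. Define $\hat y(t)$ likewise. During a reversal, $\hat x\le x$ and $\hat y\ge y$. I construct an energy $E$ that vanishes at both FIOS steady states and satisfies
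$$\dot E\le-(b-y)(x-\hat x)^2+\rho\big[(x-a)(\hat y-y)+(b-y)(x-\hat x)\big].\tag{3}$$
The first term arises because low-skilled women look ahead at a rate of at most $\rho+\hat x$, while they leave the pool at rate $x$. It has no counterpart in an all-match market.

I then impose investment on all women born after $T$. If this constraint binds, the first term in (3) outweighs the second in total, so $E$ is positive at all dates before $T$. Positive energy forces the shares to move at a speed bounded away from zero, which they cannot do for long. For large $T$, the constraint is therefore slack.

The logarithm in Proposition 2 cannot be removed.

**Proposition 3 (Lock-in).** *A selective FIOS steady state is permanent if*
$$\Big(\frac{2\kappa}{q}\Big)^{1-\beta}>\frac{6(2+\rho)}{q}.$$

When $\kappa$ is large, no man stops investing until the unskilled share of women is of order $1/\kappa$. This takes a time of order $\log\kappa$. The women who must move first discount the men's response over that interval.

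**Corollary 1.** *Fix $\varepsilon\in(0,\frac12)$, and consider selective FIOS steady states with $\rho\le1$, $\varepsilon\le q\le1-\varepsilon$ and $B(q)\ge1+\varepsilon$. They are reversible if $\rho\log(2+\kappa)\le k(\varepsilon)$, and permanent if $\rho\log(2+\kappa)>2\log(18/\varepsilon)$.*

**Example 1 (Rising wages).** In Kuvalekar's Cobb–Douglas household, $c=0.25$, and a high-skill wage $t_h\ge5$ gives
$$\phi_{HL}=4.8\log t_h,\qquad \phi_{LH}=\phi_{HL}-0.5,\qquad \delta\approx0.081,\qquad\phi_{LL}\approx3.41.$$
Here $q$ and $\delta$ do not depend on $t_h$, while $\kappa$ increases without bound. As $\rho\to0$, the cutoff $q$ tends to approximately $0.33$, and the condition $B(q)\ge1$ becomes approximately $\kappa\ge0.36$. Hence there is a $k>0$ such that, for all small $\rho$, the gap is

- reversible at wages for which $0.37\le\kappa\le e^{k/\rho}-2$;
- permanent at wages for which $\kappa\ge e^{4/\rho}$.

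With logarithmic utility these wages are very large. The example shows the order of the phases and is not a calibration.

## 5. Constant Entry

Under the replacement rule of Section 3, an agent who waits also delays the birth of a successor. To check that reversals do not depend on this feature, suppose instead that newborns of each gender enter at the constant rate one, with uniform types. Each single still meets partners at rate one, so (1) is unchanged, but the common size of the two pools can now vary.

The FIOS steady state is the same as before, with pools of size one. Proposition 1 holds with the same proof, because the pool size stays at one when all meetings succeed.

**Proposition 4 (Reversal with constant entry).** *For every $\varepsilon\in(0,\frac12)$ there are $\kappa_0<\infty$ and $k>0$ such that, under constant entry, every selective FIOS steady state with $\varepsilon\le q\le1-\varepsilon$, $\kappa\ge\kappa_0$ and $\rho\log\kappa\le k$ is reversible.*

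The path has two stages. First, women's investment rises until all of them invest, while all men continue to do so. Then men's investment declines. The market therefore passes through a period in which almost everyone is skilled.

## 6. Conclusion

Whether a gender gap in this market can reverse depends on how singles search. A non-fragile gap is permanent in the all-match markets of Proposition 1. It can be overturned by expectations alone in the selective markets of Proposition 2, and it is locked in again once waiting is sufficiently costly.

I do not claim that expectations caused the observed reversal in education. The results also leave some cases open: the intermediate acceptance regime $q\eta\le\rho\phi_{LL}\le\eta$, steady states at the very edge of existence, and the exact location of the boundary between the two bounds in Corollary 1.

## Appendix: Proofs

For a gender facing the share $p$, put $v=\beta\phi_{HH}-V_H$, $w=\beta\phi_{LH}-V_L$ and $D=w-v$. The untruncated cutoff is $q+D$, and (1) becomes
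$$
\begin{aligned}
\dot v&=(1+\rho)v-\delta(1-p),\\
\dot w&=\big[\rho+p+(1-p)\alpha\big]w-(1-p)\big[\kappa+\alpha(\beta\phi_{LH}-\phi_{LL})\big].
\end{aligned}\tag{4}
$$
In particular, $v(t)=\delta\int_t^\infty e^{-(1+\rho)(u-t)}(1-p(u))\,du\in[0,\beta\delta]$. Throughout, $z=1-y$, and statements about derivatives hold almost everywhere.

### A.1 Proof of Proposition 1

Let $\sigma=\beta(\eta-\delta)>1$, and let $\bar p(t)=(1+\rho)\int_t^\infty e^{-(1+\rho)(u-t)}p(u)\,du$. Let $A(p)$ be $q+\sigma(1-p)$ truncated to $[0,1]$. Since $\alpha\equiv1$, equations (2) and (4) give
$$a=A(\bar y),\qquad b=A(\bar x),\qquad\dot x=a-x,\qquad\dot y=b-y.$$
Set $m(\theta)=1-(\theta-q)/\sigma$ and $\Pi(x,y)=xy-\int_0^xm-\int_0^ym$.

*The steady state minimizes $\Pi$ on $[0,1]^2$.* The function $\Pi$ is strictly convex in each variable, so a minimizer satisfies $x=A(y)$ and $y=A(x)$. Its Hessian is indefinite, so a minimizer lies on the boundary. Up to order, a boundary solution of these equations is $(1,A(1))$ or $(0,A(0))$. If both are solutions, then $A(0)\ge A(A(1))=1$ and $A(1)=A(A(0))=0$, so they are mirror images. The boundary solution is thus unique up to order, and it is the given steady state.

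*No path leaves it.* Define
$$K^m=\int_a^x(\bar y-m(\theta))\,d\theta,\qquad K^w=\int_b^y(\bar x-m(\theta))\,d\theta.$$
The cutoff $a$ uniquely maximizes the first integral over lower limits in $[0,1]$. Hence $K^m\ge0$, with equality only if $x=a$. By the envelope theorem and $\beta\dot{\bar y}=\bar y-y$,
$$\beta\dot K^m-\Pi_x\dot x=(1-\beta)(x-a)(\bar y-m(x))\ge(1-\beta)K^m,$$
where the inequality holds because $m$ is decreasing. The same holds for women.

Put $K=K^m+K^w$ and $F=\beta K-\Pi$. Then $\dot F\ge(1-\beta)K\ge0$. Since $F$ is bounded, $\liminf_{t\to\infty} K=0$, and so
$$\lim_{t\to\infty}F\le-\min\Pi\le F(0).$$
Thus $F$ is constant and $K\equiv0$. It follows that $\dot x=\dot y=0$. ∎

### A.2 Preliminaries for selective markets

From now on, the conditions of Definition 2 hold. Optimal acceptance gives $\alpha(\phi_{LL}-V_L)\ge0$, and the same is trivially true if $\alpha\equiv0$. In either case, (1) implies
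$$p(\cdot)\ge q\quad\Longrightarrow\quad V_L\ge\frac{q\,\phi_{LH}}{\rho+q}>\phi_{LL}.\tag{5}$$
When $\alpha\equiv0$, equation (4) gives
$$\dot D=(\rho+p)D-(1-p)(\kappa-\delta+v).\tag{6}$$
Writing $D[p]$ for the bounded solution, we have
$$D[p](t)=\int_t^\infty e^{-\int_t^u(\rho+p)}\,(1-p(u))\,(\kappa-\delta+v(u))\,du.\tag{7}$$
So $D[p]\ge0$, raising the path $p$ lowers $D[p]$, and $q+D[p]=B(p)$ for constant $p$. Under (2) we have $\dot z\ge-z$, and therefore
$$D[y]\ge\frac{\kappa-\delta}{2+\rho}\,z.\tag{8}$$
If $y\ge q$ is non-decreasing, then also
$$D[y]\le B(y)-q\le\kappa z/q.\tag{9}$$

Direct calculation gives $B(p)-B(p')=N(p,p')(p'-p)$, where
$$N(p,p')=\frac{\kappa}{\beta(\rho+p)(\rho+p')}-\beta\delta\ \ge\ \beta(\kappa-\delta)>0.$$
Let $m$ now denote the inverse of $B:[q,1]\to[q,B(q)]$. For a path $p$ with values in $[q,1]$, define $\hat p=m(q+D[p])$.

**Lemma 1.** *Let $x$ and $y$ be Lipschitz paths in $[q,1]$, with $x$ non-increasing, $y$ non-decreasing and $\dot z\ge-z$. Then $\hat x\le x$, $\hat y\ge y$, and*
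$$0\le-\dot{\hat x}\le(\rho+\hat x)(x-\hat x),\qquad 0\le\dot{\hat y}\le(1+\rho)(\hat y-y).$$

*Proof.* Compare a monotone path $p$ with its time shifts and with the constant $p(t)$. By (7), $\hat p$ is monotone in the same direction as $p$, and $\hat x\le x$ and $\hat y\ge y$.

Subtracting from (6) its stationary version at the share $p(t)$ gives
$$N(\hat p,\hat p)\,\dot{\hat p}=(\rho+p)N(p,\hat p)(\hat p-p)+(1-p)\big[v-\beta\delta(1-p)\big].$$
The last bracket is non-positive if $p$ is non-decreasing, and non-negative if $p$ is non-increasing. Moreover,
$$(\rho+p)N(p,\hat p)=(\rho+\hat p)N(\hat p,\hat p)+\beta\delta(\hat p-p).$$
Hence
$$|\dot{\hat p}|\le\Big[\rho+\hat p+\frac{\beta\delta(\hat p-p)}{N(\hat p,\hat p)}\Big]\,|\hat p-p|.$$
For $p=x$, the fraction is non-positive. For $p=y$, it is at most $1-\hat y$, because $\kappa\ge3\delta$ and (8) give
$$\beta\delta(\hat y-y)\le\frac{\kappa-\delta}{2+\rho}\,z\le D[y]=(1-\hat y)N(\hat y,1)\le(1-\hat y)N(\hat y,\hat y).\qquad∎$$

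**Lemma 2.** *If $B(q)>1$, then $\Pi(x,y)=xy-\int_q^xm-\int_q^ym$ attains its minimum over $[q,1]^2$ at $(1,q)$ and $(q,1)$.*

*Proof.* By strict convexity in each variable, a minimizer satisfies $x=\min\{1,B(y)\}$ and $y=\min\{1,B(x)\}$. If one coordinate is $1$, the other is $q$. Otherwise both lie in $(q,1)$, with $x=B(y)$, $y=B(x)$ and $y\in[m(1),1]$.

The inequality $N(p,B(p))>1$ is equivalent to
$$(\rho+p)(\rho+B(p))<\frac{\kappa}{\beta(1+\beta\delta)}.$$
The left side is a convex polynomial in $p$, with second derivative $2\beta\delta$. The inequality holds at $p=1$ and at $p=m(1)$, since
$$N(1,q)=\frac{B(q)-q}{1-q}>1,\qquad N(m(1),1)=\frac{1-q}{1-m(1)}>1.$$
It therefore holds in between, and $N(x,y)>1$.

If $x\ne y$, this contradicts $B(y)-B(x)=x-y$. If $x=y$, the Hessian of $\Pi$ has diagonal entries $1/N(x,x)<1$ and off-diagonal entries $1$, so the point is not a minimizer. ∎

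### A.3 Proof of Proposition 2

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $\varepsilon$. In particular, they do not depend on $T$.

Take $k\le\log2$, so that $\rho\le1$. Then $\kappa\ge\varepsilon$, $N\asymp\kappa$ on $[q,1]^2$, and $-m'\asymp1/\kappa$. Also,
$$B(q)-1\ge\frac{\varepsilon}{1+\varepsilon}\,(B(q)-q)\gtrsim\kappa.$$
Hence $q+\gamma\le m(1)<1$ for some $\gamma=\gamma(\varepsilon)>0$.

**Step 1: A constrained path.** Fix $T>0$. Consider pairs of 1-Lipschitz paths in $[q,1]$, with $x$ non-increasing from $1$ and $y$ non-decreasing from $q$. They form a convex set that is compact under locally uniform convergence. Given such a pair, set
$$a=\min\{1,q+D[y]\},\qquad b=\begin{cases}\min\{1,q+D[x]\}&t<T,\\ 1&t\ge T.\end{cases}$$
Solve $\dot X=a-X$ and $\dot Y=x(b-Y)$ from $(1,q)$. Since $a$ is non-increasing, $b$ is non-decreasing, and both lie in $[q,1]$, we have $X\ge a$ and $Y\le b$. So $(X,Y)$ belongs to the same set. The map is continuous by (7) and dominated convergence, and the Schauder–Tychonoff theorem gives a fixed point:
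$$\dot x=a-x\le0,\qquad\dot y=x(b-y)\ge0.$$

These are the aggregates of (2) with $\alpha=0$. Indeed, men of types below $a(t)$ are all skilled, and the remaining skilled men leave at rate $1$. Women of types above $b(t)$ are all unskilled, and the remaining unskilled women leave at rate $x$.

By (5), $\alpha=0$ is optimal, and every single marries at a rate of at least $q$. After $T$ we have $\dot z=-xz$, so $y\to1$, $a\to q$ and $x\to q$.

If $q+D[x](T)\ge1$, the constraint on $b$ is slack, and this path proves the proposition. Suppose instead that
$$q+D[x](T)<1.\tag{10}$$
I show that, for small $k$, this bounds $T$. Write $g=x-\hat x\ge0$.

**Step 2: The gain from selectivity.** I claim that
$$\int_T^\infty(b-y)\,g^2\,dt\gtrsim1/\kappa.\tag{11}$$
By (10), $x(T)\ge\hat x(T)>m(1)\ge q+\gamma$. So $x(s)=q+\gamma$ for some $s>T$. Since $a(s)\le x(s)<1$, inequality (8) gives $z(s)\lesssim1/\kappa$.

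For the opposite bound, use $z(s-u)\le z(s)e^u$, the inequality $a-q\le D[y]^{1/2}$, and (9):
$$\gamma=(1-q)e^{-s}+\int_0^se^{-u}\big(a(s-u)-q\big)\,du\le z(s)+2\sqrt{\kappa z(s)/q}.$$
Because $\kappa\ge\varepsilon$, it follows that $z(s)\asymp1/\kappa$.

After $s$ we have $\dot z\le-\varepsilon z$, so (9) gives $a(s+u)-q\lesssim e^{-\varepsilon u}$. As $\dot x=a-x$, there is a $u_0=u_0(\varepsilon)$ with $x(s+u_0)\le q+\gamma/2$. Lemma 1 gives $|\dot{\hat x}|\le2g$, and hence
$$\gamma/2\le x(s)-\hat x(s+u_0)\le g(s)+2\int_s^{s+u_0}g\,dt.$$
So $g\gtrsim1$ at some point of $[s,s+u_0]$. Since $g$ is 2-Lipschitz, $\int_s^{s+u_0+1}g^2\,dt\gtrsim1$. On this last interval, $b-y=z\ge z(s)e^{-u_0-1}\gtrsim1/\kappa$. This proves (11).

**Step 3: The loss from discounting.** I claim that
$$\int_0^\infty\big[(x-a)(\hat y-y)+(b-y)g\big]\,dt\lesssim\frac{\log(2+\kappa)}{\kappa}.\tag{12}$$
The laws of motion give
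$$\int_0^\infty(x-a)\,dt\le1,\qquad\int_0^\infty(b-y)\,dt\le1/\varepsilon.\tag{13}$$
Let $t_0=\inf\{t:a(t)<1\}$. Before $t_0$ we have $x=a=1$. From $t_0$ on, (8) gives $\hat y-y\le z\lesssim1/\kappa$. The first term in (12) therefore contributes $\lesssim1/\kappa$.

For the second term, divide time into three parts.

- On $[0,T]$, (10) gives $g\le1-m(1)\lesssim1/\kappa$. By (13), the contribution is $\lesssim1/\kappa$.
- After $\max\{T,t_0\}$, the factor $b-y=z$ starts at a value $\lesssim1/\kappa$ and decays at a rate of at least $\varepsilon$. The contribution is again $\lesssim1/\kappa$.
- If $t_0>T$, then $D[y](t_0)=1-q$, so $z(t_0)\asymp1/\kappa$ by (8) and (9). On $[T,t_0]$ we have $x=1$ and $z(t)=z(t_0)e^{t_0-t}\le1$. Thus $t_0-T\lesssim\log(2+\kappa)$. By (6), $D[x](t)=e^{-(1+\rho)(t_0-t)}D[x](t_0)$, so $g\lesssim D[x]/\kappa\lesssim e^{-(t_0-t)}$. Hence $zg\lesssim1/\kappa$ throughout this interval.

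Together these bounds prove (12).

**Step 4: Energy.** Define
$$E=\int_a^x\big(\hat y-m(\theta)\big)\,d\theta+\int_y^b\big(m(\theta)-\hat x\big)\,d\theta-\big[\Pi(x,y)-\Pi(q,1)\big].$$
Away from $T$, differentiation with respect to the cutoffs contributes nothing. This is because almost everywhere either $\hat y=m(a)$ or $\dot a=0$, and either $\hat x=m(b)$ or $\dot b=0$. Therefore
$$\dot E=(x-a)\big[\dot{\hat y}-(\hat y-y)\big]+(b-y)\big[-\dot{\hat x}-x(x-\hat x)\big].$$
Lemma 1 now yields (3). At $T$, the energy jumps by $\int_{b(T-)}^1(m(\theta)-\hat x(T))\,d\theta$, which is non-positive because $\hat x(T)=m(b(T-))$. Finally, $E\to0$ as $t\to\infty$.

Integrate (3) from any $t<T$ to infinity, and apply (11) and (12). If $k$ is small enough, depending only on $\varepsilon$, we obtain
$$E(t)\gtrsim1/\kappa\qquad\text{for all }t<T.$$
For such $t$, we have $\hat x=m(b)$, and either $\hat y=m(a)$ or $x=a=1$. Lemma 2 and $|m'|\lesssim1/\kappa$ then give
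$$E(t)\lesssim\frac{(x-a)^2+(b-y)^2}{\kappa}.$$
So $(x-a)+(b-y)\gtrsim1$ on $[0,T)$. By (13), $T\le T_0$ for some $T_0=T_0(\varepsilon)$. Choosing $T>T_0$ rules out (10). ∎

### A.4 Proofs of Proposition 3 and Corollary 1

Take any equilibrium path from the steady state. Definition 2 implies $\beta\phi_{LH}>\phi_{LL}$. So for any $\alpha$, equation (4) gives
$$w(t)\ge\kappa\int_t^\infty e^{-(1+\rho)(u-t)}(1-p(u))\,du\ge v(t).$$
Both cutoffs are thus always at least $q$. Types below $q$ start skilled and remain so, which gives $x,y\ge q$. By (5), $\alpha\equiv0$.

Suppose that $s=\inf\{t:a(t)<1\}$ is finite. Then $x=1$ on $[0,s]$, and $D[y](s)\le1-q$. For $t\le s$,
$$D[x](t)=e^{-(1+\rho)(s-t)}D[x](s)\le e^{-(1+\rho)(s-t)}\,(1-q)\kappa/q.$$
Let $\tau=\beta\log(2\kappa/q)>0$. At dates $t\le s-\tau$, this bound gives $b\le(1+q)/2$. Hence $z\ge(1-q)/2$ at date $\max\{0,s-\tau\}$, and $z(s)\ge(1-q)e^{-\tau}/2$. By (8) and $\kappa-\delta\ge2\kappa/3$,
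$$1-q\ge D[y](s)\ge(1-q)\,\frac{q}{6(2+\rho)}\Big(\frac{2\kappa}{q}\Big)^{1-\beta}.$$
This contradicts the hypothesis. So $a\equiv1$, and hence $x\equiv1$, $b\equiv q$ and $y\equiv q$.

The first part of the corollary is Proposition 2. The hypothesis of the second part implies $\kappa\ge2$, so $2\kappa/q\ge2+\kappa$. Since $1-\beta\ge\rho/2$ and $6(2+\rho)/q\le18/\varepsilon$, Proposition 3 applies. ∎

### A.5 Proof of Proposition 4

Consider any sequence of selective FIOS steady states with $\kappa\to\infty$, $\rho\log\kappa\to0$, and $q$ converging in $[\varepsilon,1-\varepsilon]$. It suffices to show that some term is reversible. I suppress the index, discard finitely many terms when needed, and construct a path with $\alpha\equiv0$. Date zero is placed at the start of the second stage.

**Step 1: Men withdraw.** At date zero, both pools have size one, all men are skilled, and a mass $\ell$ of women is unskilled. All women born later invest.

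Let $n$ denote the pool size. Take 2-Lipschitz paths $x$ in $[q/2,1]$ and $n$ in $[1,2]$, both starting at $1$, and set
$$z(t)=\frac{\ell\,e^{-\int_0^tx}}{n(t)}.$$
By (7), $D[1-z](0)$ is continuous and strictly increasing in $\ell$. It vanishes at $\ell=0$ and is at least $\kappa\ell/9$. So a unique $\ell\le9/\kappa$ makes it equal to $1-q$, and this $\ell$ depends continuously on $(x,n)$.

Put $a=\min\{1,q+D[1-z]\}$. The masses of skilled and unskilled men solve
$$\dot M_H=a-M_H,\qquad\dot M_L=1-a-(1-z)M_L,\qquad(M_H,M_L)(0)=(1,0).$$
Their sum $\tilde n$ satisfies $\dot{\tilde n}=1-\tilde n+zM_L$. Hence $1\le\tilde n\le1/(1-\ell)\le2$ and $q\le M_H\le1$. The map $(x,n)\mapsto(M_H/\tilde n,\tilde n)$ is thus a continuous self-map of a compact convex set, and it has a fixed point.

At the fixed point, the mass $nz$ of unskilled women declines at rate $x$, and the mass $ny$ of skilled women satisfies $\frac{d}{dt}(ny)=1-ny$. These are the required laws of motion. Moreover, $y\to1$, $n\to1$ and $x\to q$.

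Women are indeed willing to invest. Since $z\le(9/\kappa)e^{-qt/2}$, formula (7) gives $a-q\le18e^{-qt/2}$. So $x\le M_H\le(1+q)/2$ after a date that depends only on $\varepsilon$. By (7) again, $\inf_{t\ge0}D[x](t)\gtrsim\kappa$, which eventually exceeds $1$.

**Step 2: A strict inequality.** Put $Z=(\kappa-\delta)z$ and $W=D[x](0)$. Along a subsequence, $x$ and $Z$ converge locally uniformly. Also $n\to1$ and $z\to0$ uniformly, and men's $v\le\delta\ell$ is bounded. Denote limits by a star, and let $U(t)=\int_t^\infty e^{-(u-t)}Z_*(u)\,du$. Then $D[y]\to U$, and
$$\dot Z_*=-x_*Z_*,\qquad\dot x_*=q_*+U-x_*,\qquad U(0)=1-q_*,\qquad x_*(0)=1.$$
The truncation of $a$ disappears because $Z_*$ and $U$ are strictly decreasing. For the same reason, $Z_*(0)>1-q_*$, and $x_*$ decreases strictly to $q_*$.

Since $\dot U=U-Z_*$, we have $\frac{d}{dt}\big[U(x_*-q_*)-U^2/2\big]=Z_*\dot x_*$. Therefore
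$$\int_0^\infty Z_*|\dot x_*|\,dt=\frac{(1-q_*)^2}{2}.$$
Fatou's lemma applied to (7), followed by integration by parts, now gives
$$
\liminf\,\ell W\ge\int_0^\infty Z_*(1-x_*)\,dt=\int_0^\infty(-\dot Z_*)\Big(\frac1{x_*}-1\Big)dt=\int_0^\infty\frac{Z_*|\dot x_*|}{x_*^2}\,dt>\frac{(1-q_*)^2}{2}.\tag{14}
$$
In particular, $W\to\infty$. Since $W\le2\kappa/q$ and $\rho\log\kappa\to0$, we also have $W^{1-\beta}\to1$.

**Step 3: Women catch up.** Start from the steady state at date $-S$, and keep $x=n=1$ on $[-S,0]$. By (6), women's optimal cutoff is
$$b(t)=\min\{1,\,q+We^{(1+\rho)t}\}.$$
The share $z$ obeys $\dot z=1-b-z$ and is non-increasing. At date zero it equals
$$(1-q)e^{-S}+\int_0^Se^{-u}\big(1-q-We^{-(1+\rho)u}\big)_+\,du.$$
This is continuous in $S$ and equals $1-q>\ell$ at $S=0$. As $S\to\infty$, it tends to
$$\frac{1+\rho}{2+\rho}\,(1-q)^{1+\beta}\,W^{-\beta}=(1+o(1))\,\frac{(1-q)^2}{2W},$$
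which is eventually less than $\ell$ by (14). Choose $S$ so that $z(0)=\ell$. The two stages then join.

It remains to check men's decisions. Suppose that $D[y](t)\le1-q$ at some $t\in[-S,0]$. Since $z(t)\ge\ell$, equation (6) gives
$$\frac{d}{dt}D[y](t)\le(1+\rho)(1-q)-(\kappa-\delta)\ell.$$
The right side converges to $1-q_*-Z_*(0)<0$. Thus, if $D[y]$ were below $1-q$ at any such date, it could not return to $1-q$ at date zero. So all men optimally invest in the first stage.

Finally, $y\ge q$ at all dates. By (5), low-skilled men always reject low-skilled women, which justifies $\alpha\equiv0$. Shifting time by $S$ gives an equilibrium path from $(1,q)$ to $(q,1)$. ∎
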